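\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{assumptionA}{Assumption A1}

\title{\textbf{Characterizing Quantile Independence \\ with a Single Covariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile independence restricts the distribution of a potential outcome given treatment. Why is it equivalent to a restriction on average treatment probabilities? We show that the two restrictions describe the same covariance function: One says that it is zero on a set, and the other says that it is constant on that set and at two further points where it is always zero. This proves both directions of Masten and Poirier's average value characterization at once, with no auxiliary results. We then use the same function to give a short derivation of their identified sets for treatment effects on the treated. The derivation handles their two exogeneity assumptions together, and it corrects their lower quantile bound at its point of discontinuity.
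\end{abstract}

\section{Introduction}\label{sec:intro}

Exogeneity assumptions are usually stated in terms of the distribution of an unobservable given treatment. Models of selection describe the distribution of treatment given the unobservable. The main theorem of \citet{MP2022}, henceforth MP, translates between the two.\footnote{Result numbers and all comparisons refer to the May 2022 arXiv version. A journal version appeared in 2023, which we have not examined. An earlier form of the theorem is in \citet{MP2018b}.} It says that quantile independence holds at a set of points exactly when the latent propensity score averages to the overall treatment probability over each interval cut out by those points.

The simplest proof we know of is MP's own. They treat the two implications separately. Each uses Bayes' rule and a lemma on continuity of conditional cdfs, and the calculation is repeated for multi-valued treatments. In this paper we replace these steps by one observation about the covariance between treatment and the indicator that the potential outcome is below a threshold. Its \emph{values} measure failures of quantile independence, and its \emph{increments} measure failures of the average value condition.

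The objects we use are not new. This covariance is the population version of the cumulative residual process of \citet{Stute1997}, for a constant regression function. Up to sign and indexing it is also the quantile covariance of \citet{LiLiTsai2015}, and \citet[example 2.17]{FisslerPohle2023} record one of the two ways in which we evaluate it. Closest to our argument is lemma 1 of \citet{MP2018a}, which writes a conditional cdf as an integral of the latent propensity score. That formula is an uncentered form of our calculation; MP use it for their bounds but not for their characterization. We also use the P--P plot of \citet{WilkGnanadesikan1968}, which \citet{Bamber1975} calls the ordinal dominance graph. Our contribution is to obtain MP's results from these objects by shorter arguments. No proof below relies on a result from any of these papers.

First, in section \ref{sec:char}, we present the characterization. MP's proof of it is already elementary, so the saving there is necessarily modest: Two calculations and a lemma become one paragraph. Next, in section \ref{sec:id}, we turn to MP's identified sets, where the saving is much larger. Their derivation bounds the conditional cdf of a rank case by case, and then inverts these bounds twice. We show that each of their assumptions says that a P--P plot contains a line segment of slope one, and we read the bounds off that segment. Appendix \ref{sec:nonbinary} covers non-binary treatments.

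\section{Characterizing Quantile Independence}\label{sec:char}

In this section we describe the model, state the main theorem, and explain the idea of the proof.

\subsection{The Model}

There are two potential outcomes, $Y_0$ and $Y_1$, and a treatment $X \in \{0,1\}$. The data reveal the distribution of $(Y,X)$, where $Y = Y_X$. Write $p_x = \Prob(X=x)$. We take $p_0, p_1 > 0$ throughout, so that conditioning on either treatment group is meaningful. Let $\underline{y}_x$ and $\overline{y}_x$ be the infimum and supremum of $\supp(Y_x)$, which may be infinite. MP's remaining conditions are as follows.

\begin{assumptionA}
For all $x, x' \in \{0,1\}$:
\begin{enumerate}
\item The cdf of $Y_x$ given $X=x'$ is continuous, and is strictly increasing on the support of that distribution.
\item That support is the whole interval from $\underline{y}_x$ to $\overline{y}_x$.
\end{enumerate}
\end{assumptionA}

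We only need A1.2 in section \ref{sec:id}. The \emph{latent propensity score} is $p(y) = \Prob(X=1 \mid Y_x = y)$.

\begin{definition}
For $\T \subseteq \R$, $Y_x$ is \emph{$\T$-independent} of $X$ if $F_{Y_x \mid X}(t \mid 1) = F_{Y_x \mid X}(t \mid 0)$ at every $t \in \T$.
\end{definition}

\subsection{The Average Value Characterization}

The following result is MP's theorem 1.

\begin{theorem}[Average value characterization]\label{thm:main}
Let A1.1 hold and let $\T \subseteq \R$. Then $\T$-independence of $Y_x$ from $X$ is equivalent to the requirement that
\begin{equation}\label{eq:avg}
	\Exp\big( p(Y_x) \mid Y_x \in (t_1,t_2) \big) = \Prob(X=1)
\end{equation}
whenever $t_1 < t_2$ both belong to $\T \cup \{\underline{y}_x, \overline{y}_x\}$.\footnote{If $(t_1,t_2)$ has probability zero, the left side is undefined and \eqref{eq:avg} imposes no restriction.}
\end{theorem}

All proofs are collected in appendix \ref{sec:proofs}. This one uses only the function
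\[
	D(t) = \cov\big( X, \ind(Y_x \leq t) \big).
\]
Conditioning on $X$ shows that $\T$-independence means that $D$ is zero on $\T$. Conditioning on $Y_x$ shows that \eqref{eq:avg} means $D(t_1) = D(t_2)$. The theorem follows because $D$ is always zero at $\underline{y}_x$ and $\overline{y}_x$.

Continuity matters only for the treatment of endpoints. If we replace $(t_1,t_2)$ by $(t_1,t_2]$ and $\{\underline{y}_x,\overline{y}_x\}$ by $\{-\infty,\infty\}$, the same proof applies to any distribution of $Y_x$.

\section{The Identifying Power of $\T$- and $\U$-independence}\label{sec:id}

In this section we use $D$, with $x=0$, to derive MP's identified sets. The average and quantile treatment effects for the treated are
\[
	\text{ATT} = \Exp(Y \mid X=1) - \Exp(Y_0 \mid X=1), \qquad
	\text{QTT}(q) = Q_{Y \mid X}(q \mid 1) - Q_{Y_0 \mid X}(q \mid 1).
\]
In each case only the second term is unknown. MP bound it under $\T$-independence and under the following weaker assumption.

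\begin{definition}
For an interval $\U$, $Y_0$ is \emph{$\U$-independent} of $X$ if $p(Y_0) = p_1$ almost surely on the event $\{Y_0 \in \U\}$.
\end{definition}

As in MP, we fix ranks $0 < a \leq b < 1$ and take $\T = \U = [Q_{Y_0}(a), Q_{Y_0}(b)]$.

\subsection{Representing Exogeneity by a Line Segment}

Write $F_x(y) = \Prob(Y_0 \leq y \mid X=x)$. Under A1 each $F_x$ is an increasing homeomorphism from $[\underline{y}_0,\overline{y}_0]$, viewed as a subset of the extended real line, onto $[0,1]$. The inverse $Q = F_0^{-1} = Q_{Y \mid X}(\cdot \mid 0)$ is known from the data. Define $K = F_0 \circ F_1^{-1}$, so that
\begin{equation}\label{eq:QK}
	Q_{Y_0 \mid X}(q \mid 1) = Q(K(q)).
\end{equation}
The graph of $K$ is the P--P plot, the curve traced out by $(F_1(y),F_0(y))$. For $c \in \R$, consider the segment
\[
	S_c = \{ (u - p_0 c, \; u + p_1 c) : u \in [a,b] \},
\]
which lies on the line $q \mapsto q + c$.

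\begin{lemma}\label{lem:segment}
Let A1 hold.
\begin{enumerate}
\item $K$ is an increasing homeomorphism of $[0,1]$. Every such function arises from some distribution of $(Y_1,Y_0,X)$ which satisfies A1 and yields the given distribution of $(Y,X)$.
\item $\U$-independence holds if and only if the graph of $K$ contains $S_c$ for some $c$. $\T$-independence holds if and only if it contains $S_0$.
\end{enumerate}
\end{lemma}

Thus the two assumptions differ by a single free scalar.

\subsection{The Identified Sets}

Under $\U$-independence, $c$ is limited only by the need for $S_c$ to fit in the unit square. This requirement is $c \in [c_-,c_+]$, where
\begin{equation}\label{eq:cpm}
	c_- = -\min\left\{ \frac{a}{p_1}, \frac{1-b}{p_0} \right\}, \qquad
	c_+ = \min\left\{ \frac{a}{p_0}, \frac{1-b}{p_1} \right\}.
\end{equation}
Under $\T$-independence we instead set $c_- = c_+ = 0$. An increasing curve in the unit square which contains $S_c$ must lie between the functions
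\[
	\ell_c(q) =
	\begin{cases}
		0 & \text{if } q < a - p_0 c \\
		\min\{ q + c, \, b + p_1 c \} & \text{otherwise,}
	\end{cases}
	\qquad
	h_c(q) =
	\begin{cases}
		1 & \text{if } q > b - p_0 c \\
		\max\{ q + c, \, a + p_1 c \} & \text{otherwise.}
	\end{cases}
\]
Sliding the segment to its two extreme positions gives the bounds.

\begin{proposition}\label{prop:quantile}
Let A1 hold, and let $Y_0$ be either $\T$- or $\U$-independent of $X$, with $c_-$ and $c_+$ defined accordingly. For each $q \in (0,1)$, the identified set for $Q_{Y_0 \mid X}(q \mid 1)$ is contained in
\[
	\big[ Q(\ell_{c_-}(q)), \; Q(h_{c_+}(q)) \big]
\]
and contains the interior of this interval.
\end{proposition}

\begin{corollary}\label{cor:mean}
Assume also that $\Exp|Y_0| < \infty$. Then the identified set for $\Exp(Y_0 \mid X=1)$ is contained in
\[
	\left[ \int_0^1 Q(\ell_{c_-}(q)) \, dq, \; \int_0^1 Q(h_{c_+}(q)) \, dq \right]
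\]
and contains the interior of this interval. The endpoints may be infinite.
\end{corollary}

These are MP's proposition 2 and corollary 5. In appendix \ref{sec:bounds} we check that our formulas equal theirs, except at the one quantile where the lower bound can jump. At that quantile their bound is valid but not sharp.

\section{Conclusion}

In this paper we derived MP's characterization and their identified sets from one covariance function. $\T$-independence makes this function zero on a set, and $\U$-independence makes it constant on an interval. The first fact gives the average value characterization. Together they show that the extra identifying power of quantile independence comes entirely from setting that constant to zero.

\begin{thebibliography}{9}

\bibitem[Bamber(1975)]{Bamber1975}
\textsc{Bamber, D.} (1975): ``The Area Above the Ordinal Dominance Graph and the Area Below the Receiver Operating Characteristic Graph,'' \emph{Journal of Mathematical Psychology}, 12, 387--415.

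\bibitem[Fissler and Pohle(2026)]{FisslerPohle2023}
\textsc{Fissler, T. and M.-O. Pohle} (2026): ``Generalised Covariances and Correlations,'' arXiv:2307.03594, first posted in 2023.

\bibitem[Li, Li, and Tsai(2015)]{LiLiTsai2015}
\textsc{Li, G., Y. Li, and C.-L. Tsai} (2015): ``Quantile Correlations and Quantile Autoregressive Modeling,'' \emph{Journal of the American Statistical Association}, 110, 246--261.

\bibitem[Masten and Poirier(2018a)]{MP2018a}
\textsc{Masten, M. A. and A. Poirier} (2018a): ``Identification of Treatment Effects under Conditional Partial Independence,'' \emph{Econometrica}, 86, 317--351.

\bibitem[Masten and Poirier(2018b)]{MP2018b}
\textsc{Masten, M. A. and A. Poirier} (2018b): ``Interpreting Quantile Independence,'' arXiv:1804.10957.

\bibitem[Masten and Poirier(2022)]{MP2022}
\textsc{Masten, M. A. and A. Poirier} (2022): ``Choosing Exogeneity Assumptions in Potential Outcome Models,'' arXiv:2205.02288.

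\bibitem[Stute(1997)]{Stute1997}
\textsc{Stute, W.} (1997): ``Nonparametric Model Checks for Regression,'' \emph{Annals of Statistics}, 25, 613--641.

\bibitem[Wilk and Gnanadesikan(1968)]{WilkGnanadesikan1968}
\textsc{Wilk, M. B. and R. Gnanadesikan} (1968): ``Probability Plotting Methods for the Analysis of Data,'' \emph{Biometrika}, 55, 1--17.

\end{thebibliography}

\appendix

\section{Extension to Non-Binary Treatments}\label{sec:nonbinary}

In this appendix $X$ is any real random variable, and the unobservable is normalized to $U \sim \text{Unif}[0,1]$. Conditional cdfs are now defined only up to null sets, so $\T$-independence means that $F_{U \mid X}(t \mid X) = F_U(t)$ almost surely, for each $t \in \T$. The next result contains MP's theorems 2 and 3.

\begin{theorem}[Average value characterization]\label{thm:general}
Let $\mathcal{B}$ consist of the half-lines $(x,\infty)$ with $x \in \supp(X)$. If $X$ is discrete, $\mathcal{B}$ may instead consist of the singletons in $\supp(X)$. Then $\T$-independence of $U$ from $X$ is equivalent to the requirement that
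\[
	\Exp\big( \Prob(X \in B \mid U) \mid U \in (t_1,t_2) \big) = \Prob(X \in B)
\]
whenever $B \in \mathcal{B}$ and $t_1 < t_2$ both belong to $\T \cup \{0,1\}$.
\end{theorem}

\section{Explicit Forms of the Bound Functions}\label{sec:bounds}

In this appendix we compare proposition \ref{prop:quantile} with the formulas in MP's section 4.2. Under $\T$-independence, $\ell_0(q)$ is $0$ for $q < a$ and $\min\{q,b\}$ otherwise, while $h_0(q)$ is $1$ for $q > b$ and $\max\{q,a\}$ otherwise.

Next consider $\U$-independence, and let $d = b-a$. Substituting \eqref{eq:cpm} gives the following for $q \in (0,1)$.
\begin{itemize}
\item If $(1-d)p_1 \leq a$, then $c_- = -(1-b)/p_0$. So $\ell_{c_-}(q)$ is $0$ for $q < 1-d$ and $q - (1-b)/p_0$ otherwise.
\item If $(1-d)p_1 \geq a$, then $c_- = -a/p_1$. So $\ell_{c_-}(q)$ is $0$ for $q < a/p_1$ and $\min\{q - a/p_1, \, d\}$ otherwise.
\item If $(1-d)p_0 \leq a$, then $c_+ = (1-b)/p_1$. So $h_{c_+}(q)$ is $1$ for $q > 1 - (1-b)/p_1$ and $\max\{q + (1-b)/p_1, \, 1-d\}$ otherwise.
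\item If $(1-d)p_0 \geq a$, then $c_+ = a/p_0$. So $h_{c_+}(q)$ is $1$ for $q > d$ and $q + a/p_0$ otherwise.
\end{itemize}
Applying $Q$ yields MP's bounds, with one difference: Their lower bound is left-continuous in $q$ and ours is right-continuous. This matters only at $q=a$ under $\T$-independence, and at $q = 1-d$ under $\U$-independence when $d > 0$ and $(1-d)p_1 < a$. There MP's lower bound is $\underline{y}_0$ and ours is strictly larger. For example, $\T$-independence forces $Q_{Y_0 \mid X}(a \mid 1) = Q(a)$, whereas their displayed interval is $[\underline{y}_0, Q(a)]$. The bounds on the mean are unaffected.

\section{Proofs}\label{sec:proofs}

\subsection{Proof for section \ref{sec:char}}

\begin{proof}[Proof of theorem \ref{thm:main}]
For $t \in [-\infty,\infty]$ let $D(t) = \Exp[(X - p_1) \ind(Y_x \leq t)]$. Conditioning on $X$ gives
\begin{equation}\label{eq:level}
	D(t) = p_0 p_1 \big[ F_{Y_x \mid X}(t \mid 1) - F_{Y_x \mid X}(t \mid 0) \big],
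\end{equation}
so $\T$-independence says that $D$ is zero on $\T$. Conditioning on $Y_x$, which has no atoms by A1.1, gives
\begin{equation}\label{eq:increment}
	D(t_2) - D(t_1) = \Exp\big[ (p(Y_x) - p_1) \ind(t_1 < Y_x < t_2) \big]
\end{equation}
for $t_1 < t_2$, so the conditions \eqref{eq:avg} say that $D$ is constant on $\T \cup \{\underline{y}_x,\overline{y}_x\}$. These two statements are equivalent, since $D(\underline{y}_x) = 0$ and $D(\overline{y}_x) = \Exp(X - p_1) = 0$.
\end{proof}

\subsection{Proofs for section \ref{sec:id}}

\begin{proof}[Proof of lemma \ref{lem:segment}]
\textbf{Part 1.} $K$ is a composition of increasing homeomorphisms. Conversely, take any increasing homeomorphism $K$ of $[0,1]$, and let $V \sim \text{Unif}[0,1]$ be independent of $X$. Set $Y_1 = Q_{Y \mid X}(V \mid 1)$. Set $Y_0 = Q(V)$ when $X=0$ and $Y_0 = Q(K(V))$ when $X=1$. This distribution satisfies A1, yields the given distribution of $(Y,X)$, and has $F_0 \circ F_1^{-1} = K$.

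\medskip

\textbf{Part 2.} By \eqref{eq:increment}, $D$ is the distribution function of the atomless signed measure $(p - p_1) \, dF_{Y_0}$. $\U$-independence says that the restriction of this measure to $\U$ is zero, or equivalently that $D$ is constant on $\U$. By \eqref{eq:level}, this means that $F_0 - F_1$ equals some constant $c$ on $\U$. By definition, $\T$-independence is the case $c=0$.

Since $F_{Y_0} = p_1 F_1 + p_0 F_0$, the graph of $K$ meets the line $\{(q,v) : p_1 q + p_0 v = u\}$ at exactly one point, namely $(F_1(y),F_0(y))$ with $y = Q_{Y_0}(u)$. This point equals $(u - p_0 c, \, u + p_1 c)$ if and only if $F_0(y) - F_1(y) = c$. Now let $u$ range over $[a,b]$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:quantile}]
\textbf{Part 1 (validity).} By lemma \ref{lem:segment}, the graph of $K$ contains $S_c$ for some $c \in [c_-,c_+]$. Since $K$ is increasing with values in $[0,1]$, we have $\ell_c \leq K \leq h_c$. Both $\ell_c(q)$ and $h_c(q)$ are nondecreasing in $c$ on $[c_-,c_+]$. Hence
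\begin{equation}\label{eq:sandwich}
	\ell_{c_-} \leq K \leq h_{c_+},
\end{equation}
and the bounds follow from \eqref{eq:QK}.

\medskip

\textbf{Part 2 (sharpness).} Like MP, we approximate the bounds by strictly increasing functions and fill in the values between them by continuity. Here one family does both jobs under both assumptions. For $\lambda \in (0,1)$ let $c = (1-\lambda)c_- + \lambda c_+$. The endpoints of $S_c$,
\[
	(q_1,v_1) = (a - p_0 c, \, a + p_1 c) \qquad \text{and} \qquad (q_2,v_2) = (b - p_0 c, \, b + p_1 c),
\]
lie in the open unit square. Let $K_\lambda$ be the piecewise linear function with vertices
\[
	(0,0), \quad \big( (1-\lambda) q_1, \, \lambda v_1 \big), \quad (q_1,v_1), \quad (q_2,v_2), \quad
	\big( 1 - \lambda + \lambda q_2, \, \lambda + (1-\lambda) v_2 \big), \quad (1,1),
\]
where the middle two coincide if $a=b$. This is an increasing homeomorphism of $[0,1]$ whose graph contains $S_c$. By lemma \ref{lem:segment}, $Q(K_\lambda(q))$ belongs to the identified set. It is continuous in $\lambda$, because the vertices are. By continuity of $Q$ and the intermediate value theorem, it remains to show that
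\begin{equation}\label{eq:limits}
	\lim_{\lambda \searrow 0} K_\lambda(q) = \ell_{c_-}(q) \qquad \text{and} \qquad \lim_{\lambda \nearrow 1} K_\lambda(q) = h_{c_+}(q).
\end{equation}
Since $K_\lambda$ satisfies \eqref{eq:sandwich}, each limit needs only a one-sided estimate.

First let $\lambda \searrow 0$. If $q < a - p_0 c_-$, then $q$ is eventually to the left of the second vertex, so $K_\lambda(q) \leq \lambda$. Otherwise $q \geq q_1$ for every $\lambda$, and $q$ is eventually to the left of the fifth vertex, so $K_\lambda(q) \leq \min\{q+c, v_2\} + \lambda$. In both cases the estimate tends to $\ell_{c_-}(q)$.

Next let $\lambda \nearrow 1$. If $q > b - p_0 c_+$, then $q$ is eventually to the right of the fifth vertex, so $K_\lambda(q) \geq \lambda$. Otherwise $q \leq q_2$ for every $\lambda$, and $q$ is eventually to the right of the second vertex, so $K_\lambda(q) \geq \max\{q+c, v_1\} - (1-\lambda)$. In both cases the estimate tends to $h_{c_+}(q)$.
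\end{proof}

\begin{proof}[Proof of corollary \ref{cor:mean}]
$Q$ is integrable, and $K_\lambda$ has finitely many slopes, all positive. Hence $Q \circ K_\lambda$ is integrable, and $m(\lambda) = \int_0^1 Q(K_\lambda(q)) \, dq$ belongs to the identified set. The two integrals in the statement are well defined, because $Q \circ \ell_{c_-} \leq Q \circ K_{1/2} \leq Q \circ h_{c_+}$. They bound $\Exp(Y_0 \mid X=1) = \int_0^1 Q(K(q)) \, dq$ by \eqref{eq:sandwich}.

As $\lambda$ grows, each vertex of $K_\lambda$ moves weakly up and to the left. So does each convex combination of consecutive vertices, and therefore $K_\lambda(q)$ is nondecreasing in $\lambda$. On any $[\lambda_1,\lambda_2] \subset (0,1)$ the integrand is thus dominated by $|Q \circ K_{\lambda_1}| + |Q \circ K_{\lambda_2}|$, so $m$ is continuous. By \eqref{eq:limits} and monotone convergence, $m(\lambda)$ tends to the lower bound as $\lambda \searrow 0$ and to the upper bound as $\lambda \nearrow 1$. Hence it takes every value strictly between them.
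\end{proof}

\subsection{Proof for appendix \ref{sec:nonbinary}}

\begin{proof}[Proof of theorem \ref{thm:general}]
Let $D_B(t) = \cov( \ind(X \in B), \ind(U \leq t) )$. Conditioning on $U$ as in \eqref{eq:increment} shows that the average value conditions for $B$ say that $D_B$ is constant on $\T \cup \{0,1\}$. Since $D_B(0) = D_B(1) = 0$, they say that $D_B$ is zero on $\T$. Conditioning on $X$ gives
\[
	D_B(t) = \int_B \big[ F_{U \mid X}(t \mid x) - F_U(t) \big] \, dF_X(x).
\]
For fixed $t$ this is a finite signed measure in $B$, with total mass zero, carried by $\supp(X)$ and, if $X$ is discrete, by the atoms of $X$. Such a measure is determined by its values on $\mathcal{B}$. So it vanishes on $\mathcal{B}$ if and only if its density is zero almost surely, that is, if and only if $F_{U \mid X}(t \mid X) = F_U(t)$ almost surely.
\end{proof}

\end{document}
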